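# Universality of the Shooting Equation for Convex Smoothing Splines

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shen and Wang compute a constrained smoothing spline by applying a nonsmooth Newton's method to a shooting equation $H(z)=0$, and they obtain conditional convergence for large penalties. We show that for small penalties the shooting map of a convex spline can be essentially any planar homeomorphism. Every orientation-preserving diffeomorphism of the plane is approximated on a given disc, together with its derivative, by a positive multiple of such a map. This holds for equispaced designs, every sufficiently small penalty $\lambda$, every sufficiently large sample size $n$, and an open set of data. Among the constraints $f^{(\ell)}\ge0$, only $\ell=2$ has this property. We also show that, for small $\lambda$ and $n\ge C\lambda^{-1/4}$, the method needs at least $\exp(c\lambda^{-1/4})$ iterations for some data and starting point. A three-point example shows that it can converge to a non-solution.**

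## I. Introduction

A convex smoothing spline minimizes
$$\frac1n\sum_{i=1}^n\big(f(t_i)-y_i\big)^2+\lambda\int_0^1 f''(t)^2dt\qquad\text{subject to } f''\ge0 .$$
Newton-type methods with about $n$ unknowns have long been used for this problem and its interpolation counterpart [5], [7]. Shen and Wang [15] treat it as an optimal control problem and reduce it to an equation $H(z)=0$ in the two unknowns $z=(f(0),f'(0))$. They solve this shooting equation by Pang's line search Newton's method [13].

The convergence result of [15] assumes that $\lambda$ exceeds a constant, that the design is fine, and that the step sizes stay away from zero. Shen and Lebair [14] analyze a modified method for the same equation. Consistent estimation requires $\lambda\to0$, so it matters how much of this theory survives for small penalties. One may hope that $H$ inherits useful structure from the convex problem behind it. In related problems the dual equation does, and a globally convergent Newton's method results [16].

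We prove that $H$ is always an orientation-preserving homeomorphism (Proposition 3.1), and that it has no further structure that survives scaling and limits. For small $\lambda$ and large $n$, the data alone can make a multiple of $H$ approximate any orientation-preserving planar diffeomorphism on a disc, derivatives included (Theorem 3.1). This fails for monotone splines and for every order above two (Theorem 3.2). Consequently, any behavior of a scale-invariant solver that takes place in a bounded set and is stable under such approximation occurs for convex splines (Corollaries 4.1 and 4.2). For the algorithm of [15] itself, we prove a worst-case lower bound of $\exp(c\lambda^{-1/4})$ iterations when $\lambda$ is small and $n\ge C\lambda^{-1/4}$ (Theorem 4.1).

Several ideas are borrowed. The sensitivity of single shooting is classical [1]. So are the short steps caused by ill-conditioned Jacobians [4], and the cycling of the natural monotonicity test on specially built equations [2]. We use chattering from relaxed control theory [17], and the principle that linear maps and one nonlinearity generate all diffeomorphisms [6], [10]. The obstruction for higher orders uses the sign structure of cyclic feedback systems [3], [11]. To our knowledge, the realization theorem and the iteration bound are new. In contrast with [6], [10], no weights are available here: the dynamics, cost and constraint are fixed, and only the observations vary.

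Our data are worst-case constructions. The negative results concern the shooting formulation, not the difficulty of the underlying convex problem.

Section II recalls the shooting equation. Section III determines which maps arise, and Section IV turns to computation.

## II. Problem Formulation

Given $0<t_1<\dots<t_n<1$, $y\in\mathbb R^n$ and $\alpha=n\lambda>0$, the model of [15] minimizes
$$\sum_{i=1}^n\big(c^Tx(t_i)-y_i\big)^2+\alpha\int_0^1u^2dt$$
subject to $\dot x=Ax+bu$ and $u(t)\in\Omega$. Here $x(0)\in\mathbb R^\ell$ is free and $\Omega$ is a nonempty closed interval. As in [15], we assume that the vectors $e^{A^Tt_i}c$ span $\mathbb R^\ell$.

For $z\in\mathbb R^\ell$, solve forward in time
$$\dot x=Ax+bP_\Omega(\alpha^{-1}b^T\psi),\quad x(0)=z,\qquad \psi(t)=\sum_{t_i\le t}r_ie^{A^T(t_i-t)}c,\tag{1}$$
where $r_i=c^Tx(t_i)-y_i$ and $P_\Omega$ is the projection onto $\Omega$. The *shooting map* is
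$$H(z)=\sum_{i=1}^nr_ie^{A^Tt_i}c=e^{A^T}\psi(1).$$
It is Lipschitz and directionally differentiable, and its zero is the optimal initial state [15].

*Algorithm 1* of [15] has parameters $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. It solves $H(z^k)+H'(z^k;d^k)=0$ and sets $z^{k+1}=z^k+\beta^md^k$, where $m\ge0$ is the least integer with
$$|H(z^k+\beta^md^k)|^2\le(1-2\sigma\beta^m)|H(z^k)|^2 .$$
Multiplying $H$ by a positive constant does not change the iterates.

*Example 2.1:* The *spline of order $\ell$* has $x=(f,\dots,f^{(\ell-1)})$, $f^{(\ell)}=u$, $\Omega=[0,\infty)$ and $n\ge\ell$. By the *convex spline* we mean the case $\ell=2$ with $t_i=(i-\frac12)/n$.

For a map $G$ on a closed ball $K$, write $\|G\|_K=\sup_K|G|+\operatorname{Lip}(G;K)$. For smooth maps this is the $C^1$ norm.

## III. Shooting Maps of Constrained Smoothing Splines

### A. Invertibility

*Proposition 3.1:* For every $\alpha>0$ and every $y$, the map $H$ is an orientation-preserving bi-Lipschitz homeomorphism of $\mathbb R^\ell$, and each $H'(z;\cdot)$ is a bijection.

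*Proof:* Let $\Delta$ denote differences between two solutions of (1). The function $\Delta\psi^T\Delta x$ vanishes at $0$ and jumps by $(\Delta r_i)^2$ at $t_i$. Elsewhere its derivative is $\Delta\psi^Tb\,\Delta u\ge\alpha(\Delta u)^2$. Hence
$$E:=\sum_i(\Delta r_i)^2+\alpha\int_0^1(\Delta u)^2dt\le\Delta\psi(1)^T\Delta x(1).$$
The spanning assumption gives $|\Delta z|+|\Delta x(1)|\le C\sqrt E$. Therefore $|\Delta z|\le C'|\Delta H|$.

The range of $H$ is thus closed, and it is open by invariance of domain. So $H$ is onto. Both Lipschitz bounds pass to $H'(z;\cdot)$, which is a bijection for the same reason. Replacing $P_\Omega$ by $\theta P_\Omega$, $0\le\theta\le1$, leaves the argument intact. It deforms $H$ through homeomorphisms to an affine map with positive definite matrix. ■

In particular, the conclusions of Propositions 4.1 and 4.2 of [15] hold for every penalty.

### B. The data as a control

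Consider the convex spline. Put $T=\lambda^{-1/4}$ and $h=T/n$, and use the time $s=Tt$, with nodes $s_i=(i-\frac12)h$. Then (1) becomes
$$f''=g_+,\qquad g(s)=h\sum_i\big(y_i-f(s_i)\big)(s-s_i)_+ .$$

A *barrier* is a continuous piecewise affine function $p$ on $[0,T]$ that vanishes on $[0,s_1]$ and has breakpoints only at nodes. Let $(\bar f,p)$ be the solution $(f,g)$ for $z=0$. Then $p$ is a barrier. Conversely, every barrier arises from exactly one data vector, namely
$$y_i=\bar f(s_i)+\frac{p'(s_i+)-p'(s_i-)}h,\qquad \bar f''=p_+,\quad \bar f(0)=\bar f'(0)=0.\tag{2}$$
This correspondence is a homeomorphism, so we may choose $p$ instead of $y$.

Set $\xi=f-\bar f$, $q=g-p$ and $\eta=(\xi,\xi',q,q')$, taken right-continuous. Then
$$\xi''=(p+q)_+-p_+,\qquad q''=-h\sum_i\xi(s_i)\delta_{s_i},\tag{3}$$
with $\eta(0)=E_Tz:=(z_1,z_2/T,0,0)$. With $\Lambda\eta:=(-q',\,q/T-q')$, we have
$$hH(z)=\Lambda\eta(T)+\big(-p'(T),\,p(T)/T-p'(T)\big).\tag{4}$$

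We also need the linear systems
$$\xi''=\chi q,\qquad q''=-h\sum_i\xi(s_i)\delta_{s_i},\qquad 0\le\chi(s)\le1 .\tag{5}$$
For $h=0$, the second equation means $q''=-\xi$. The difference of two solutions of (3) solves (5) with
$$\chi=\int_0^1\mathbf 1\{p+\theta q+(1-\theta)\tilde q>0\}\,d\theta.\tag{6}$$
A directional derivative with respect to the initial state also solves (5), with $\chi=\mathbf 1\{p+q>0\}$ wherever $p+q\ne0$.

*Lemma 3.1:* For $h\le1$, the transition matrices of (5) over a time $t$, and their inverses, have norm at most $e^{C(t+1)}$. If $h\to0$ and $\chi_h\to\chi$ weak\* on a bounded interval, then they converge uniformly to the transition matrices for $h=0$ and $\chi$.

*Proof:* The bound is Gronwall's inequality. For bounded initial states, $\xi,\xi',q$ are equi-Lipschitz and $q'$ is given by Riemann sums of $-\xi$. Every subsequence therefore has a uniformly convergent subsequence. Its limit solves the integral form of the limiting system, whose solution is unique. ■

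Let $\mathcal N$ be the set of smooth convex $N:\mathbb R\to\mathbb R$ with $N(0)=0$ and $0\le N'\le1$. A *program* of length $T$ is a map $s\mapsto N_s\in\mathcal N$ on $[0,T]$ that is constant on each of finitely many intervals. Its *transfer map* $\Phi:\eta(0)\mapsto\eta(T)$ is defined by
$$\xi''=N_s(q),\qquad q''=-\xi.\tag{7}$$
It is smooth and fixes the origin.

*Lemma 3.2:* For each program of length $T$ there are barriers $p_n$ with the following property. If $\tilde p_n$ are barriers with $\tilde p_n-p_n\to0$ in measure, then the transfer maps $\Phi_n$ of (3) with barrier $\tilde p_n$ satisfy $\|\Phi_n-\Phi\|_B\to0$ for every ball $B\subset\mathbb R^4$ centered at $0$.

*Proof:* Let $m=\lfloor\sqrt n\rfloor$. On an interval where $N_s=N$, let $x_j=\inf\{x:N'(x)\ge j/m\}$, truncated to $[-n,n]$. Let the nodal values of $-p_n$ run cyclically through $x_1,\dots,x_{m-1}$, except that $p_n(s_1)=0$.

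For fixed $x$ and $n>|x|$, the proportion of a complete cycle on which $p_n+x>0$ is $N'(x)+O(1/m)$. The cycle lengths tend to zero, so $\mathbf 1\{p_n+x>0\}\to N_s'(x)$ weak\*. These indicators are monotone in $x$, and $N_s'$ is continuous. Sandwiching by step functions gives
$$\mathbf 1\{\tilde p_n+w_n>0\}\to N_s'(w(s))\quad\text{weak*}\tag{8}$$
whenever $w_n$ converges uniformly to a continuous function $w$.

Now take any initial states $\eta_n\ne\tilde\eta_n$ in $B$. Along a subsequence, these states and their normalized differences converge, and the corresponding functions $q_n,\tilde q_n$ converge uniformly to some $q,\tilde q$. By (8), the coefficients (6) converge weak\* to
$$\chi=\int_0^1N_s'\big(\theta q+(1-\theta)\tilde q\big)d\theta .$$
Apply this first with one of the two solutions replaced by zero. Lemma 3.1 shows that $q$ and $\tilde q$ belong to solutions of (7). Applied to the pair, it shows that
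$$\frac{\Phi_n(\eta_n)-\Phi_n(\tilde\eta_n)}{|\eta_n-\tilde\eta_n|}\qquad\text{and}\qquad\frac{\Phi(\eta_n)-\Phi(\tilde\eta_n)}{|\eta_n-\tilde\eta_n|}$$
have the same limit. Hence $\operatorname{Lip}(\Phi_n-\Phi;B)\to0$. Both maps fix $0$, which gives the claim. ■

### C. Realization of planar diffeomorphisms

Let $\omega=e^{-\mathrm i\pi/4}$ and $\tau=2\sqrt2\pi$. Introduce complex coordinates on $\mathbb R^4$ by
$$Z=q-\mathrm i\xi,\qquad v=\tfrac12(Z+\bar\omega Z'),\qquad v_-=\tfrac12(Z-\bar\omega Z').$$
Then $q=\operatorname{Re}(v+v_-)$. The system $\xi''=q+\rho$, $q''=-\xi$ becomes
$$v'=\omega v+\tfrac12\omega\rho,\qquad v_-'=-\omega v_--\tfrac12\omega\rho.\tag{9}$$
We identify the plane $U=\{v_-=0\}$ with $\mathbb C=\mathbb R^2$ through $v$. Let $\Pi$ be the projection onto $U$ along $\{v=0\}$. The *free* motion $\rho=0$ expands $U$ conformally and rotates it with period $\tau$. This is what lets us remove the exponential growth by a scalar factor.

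Let $\mathcal S$ consist of the maps $\gamma\Phi$, where $\gamma>0$ and $\Phi$ is the transfer map of a program. The class $\mathcal N$ is invariant under $N\mapsto\gamma^{-1}N(\gamma\,\cdot)$. Hence $\mathcal S$ is closed under composition, and lengths add. Write $GL^+$ for the $2\times2$ matrices with positive determinant.

*Lemma 3.3:* (a) Let $M\in GL^+$ have condition number $\kappa$, and let $t\ge1$. Then $\mathcal S$ contains a linear map of length at most $Ct\log(2\kappa)$ within distance $(2\kappa)^Ce^{-t}\|M\|$ of $M\Pi$. Here $C$ is absolute.

(b) For all large $t$, the set $\mathcal S$ contains a linear map of length exactly $t$, and these maps tend to $\Pi$ as $t\to\infty$.

*Proof:* (a) For every rotation $R$, a free interval with a suitable length in $[t,t+\tau)$ gives an element $R\Pi+O(e^{-t})$ of $\mathcal S$.

Let $\Phi_0$ be the transfer matrix for $N=0$ over a time $\delta$, and put $B=\Pi\Phi_0|_U$. By (9),
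$$Bv=v+\delta\big(\omega v-\tfrac12\omega\operatorname{Re}v\big)+O(\delta^2).$$
Fix $\delta$ so small that $B\in GL^+$ has condition number $\kappa_0>1$. As $R$ ranges over rotations, the condition number of $BRB$ takes the values $1$ and $\kappa_0^2$, and hence all values between. The singular value decomposition therefore gives
$$M=\gamma R_0BR_1\cdots BR_m,\qquad m\le C\log(2\kappa),\quad 0<\gamma\le C^m\|M\|,$$
with rotations $R_j$. Replace each $B$ by $\Phi_0$ and each $R_j$ by its free interval. The total error is at most $C^{m+1}e^{-t}\|M\|$, after enlarging $C$.

(b) Choose $\mu\le1$ so that $\mu t$ is the largest multiple of $\tau$ not exceeding $t$, and take $N(x)=\mu^4x$. The transfer matrix acts as the scalar $e^{\pm\mu t/\sqrt2}$ on the unstable and stable planes of this system. Since $\mu\to1$, its unstable projection tends to $\Pi$. ■

*Lemma 3.4:* Let $F$ be a smooth orientation-preserving diffeomorphism of $U$ with $F(0)=0$. Then $F\circ\Pi$ lies in the $C^1_{\rm loc}$ closure of $\mathcal S$.

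*Proof:* Let $\mathcal G$ be the set of $C^1$ maps $G:U\to U$ for which $G\circ\Pi$ lies in that closure. It is a closed semigroup. By Lemma 3.3 it contains $GL^+$, and it contains $\Pi\Phi|_U$ for every transfer map $\Phi$.

Let $\mathfrak g$ be the set of smooth vector fields $X$ for which there are $G_\delta\in\mathcal G$ with
$$G_\delta=\mathrm{id}+\delta X+o(\delta)\quad\text{in }C^1_{\rm loc}\text{ as }\delta\downarrow0 .$$
Composition shows that $\mathfrak g$ is a convex cone, invariant under conjugation by $GL^+$. It contains all linear fields. A diagonal argument shows that it contains every smooth $C^1_{\rm loc}$ limit of its elements.

Running $N\in\mathcal N$ for a time $\delta$ gives, by (9), the field
$$\omega v+\tfrac12\omega\big(N(\operatorname{Re}v)-\operatorname{Re}v\big).$$
Adding linear fields and scaling, we obtain $\omega\varphi(\operatorname{Re}v)\in\mathfrak g$ for every smooth $\varphi$ such that $\varphi(0)=0$ and $\varphi''\ge0$ has compact support. Conjugation by $-I$ gives the same with $\varphi''\le0$. Sums and limits then give every smooth $\varphi$ with $\varphi(0)=0$.

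Let $a$ be a real linear form and $w$ a vector with $a(w)\ne0$. Some $M\in GL^+$ sends $\omega$ to $w$ and sends $\mathrm i$ into $\ker a$. Conjugating by $M$ shows that $\pm a(v)^kw\in\mathfrak g$ for all $k\ge1$. These fields span the polynomial fields vanishing at $0$. Thus $\mathfrak g$ contains every smooth field vanishing at $0$.

If such a field has compact support, then $(G_{t/m})^m$ converges in $C^1_{\rm loc}$ to its time-$t$ flow. This is the convergence of Euler's method for the equation together with its variational equation. So these flows belong to $\mathcal G$.

Finally, $F_t(v)=F(tv)/t$ is a smooth isotopy from $F'(0)\in GL^+$ to $F$. Its generating time-dependent field vanishes at $0$. Given a disc, cut this field off outside a neighborhood of the trajectories from the disc, and freeze it on short time intervals. This exhibits $F$ on the disc as a $C^1$ limit of compositions of $F'(0)$ with flows in $\mathcal G$. Hence $F\in\mathcal G$. ■

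*Theorem 3.1:* Let $F$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^2$, let $K$ be a closed disc, and let $\varepsilon>0$. There is $\lambda_0>0$ such that the following holds for each $\lambda\in(0,\lambda_0)$ and all $n\ge n_0(F,K,\varepsilon,\lambda)$. For some $\gamma>0$ and all $y$ in a nonempty open subset of $\mathbb R^n$, the shooting map of the convex spline satisfies
$$\|\gamma H-F\|_K<\varepsilon .$$

*Proof:* Put $V_T=\Pi E_T$ and $W_T=\Lambda|_U$. We have $V_Tz=\frac12(-\mathrm iz_1+\omega z_2/T)$, and $(q,q')=(\operatorname{Re}v,\operatorname{Re}\omega v)$ on $U$. Both matrices are bounded for $T\ge1$, and
$$\det V_T=\frac1{4\sqrt2\,T},\qquad\det W_T=\frac1{\sqrt2\,T}.$$
Their inverses thus lie in $GL^+$ and have norms and condition numbers $O(T)$.

Apply Lemma 3.3(a) to these inverses with $t=\sqrt T$. This gives linear maps $\Psi_1,\Psi_4\in\mathcal S$ of length $O(\sqrt T\log T)$. As $T\to\infty$, the map $\Psi_1E_T$ tends to the inclusion of $U$ in $\mathbb R^4$, and $\Lambda\Psi_4\to\Pi$.

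By Lemma 3.4, there is $\Psi_3\in\mathcal S$, independent of $T$, with
$$\|\Pi\Psi_3|_U+F(0)-F\|_K<\varepsilon/4 .$$
By Lemma 3.3(b), choose $\Psi_2\to\Pi$ so that the four lengths add up to exactly $T$. Write $\Psi_4\Psi_3\Psi_2\Psi_1=\gamma_0\Phi$, where $\Phi$ is the transfer map of a program of length $T$. For all large $T$,
$$\|\gamma_0\Lambda\Phi E_T+F(0)-F\|_K<\varepsilon/2 .$$

Fix such a $T$ and take the barriers of Lemma 3.2. Change their values at $s_n$ and $T$ so that the last term of (4) equals $F(0)/\gamma_0$. This affects a set of measure $O(h)$. With $\gamma=h\gamma_0$, equation (4) reads
$$\gamma H=\gamma_0\Lambda\Phi_nE_T+F(0).$$
Lemma 3.2 now gives the estimate for large $n$.

The lemma applies to every sequence of barriers within uniform distance $n^{-2}$ of these, and such perturbations change the last term of (4) by $O(1/n)$. For large $n$ the estimate therefore holds on this entire neighborhood. By (2), its interior corresponds to an open set of data. ■

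*Remark 3.1:* Planar homeomorphisms are locally uniform limits of diffeomorphisms [12]. By Proposition 3.1 and Theorem 3.1, the maps $\gamma H$ thus form a dense subset of the orientation-preserving homeomorphisms of $\mathbb R^2$.

### D. Splines of other orders

*Theorem 3.2:* Let $\ell\ne2$ and let $K$ be the unit ball of $\mathbb R^\ell$. There are a smooth orientation-preserving diffeomorphism $F$ and an $\varepsilon>0$ such that
$$\|P\circ H\circ Q-F\|_K\ge\varepsilon$$
for all invertible affine maps $P,Q$ and all shooting maps $H$ of splines of order $\ell$, whatever the design, data and penalty.

*Proof:* For $\ell=1$, induction on $i$ in (1) shows that each $r_i$ is convex in $z$. Hence $P\circ H\circ Q$ is convex or concave, and $F(z)=z+z^3$ suffices.

Let $\ell\ge3$ and $g=\alpha^{-1}b^T\psi$. In the original time variable,
$$f^{(\ell)}=g_+,\qquad g^{(\ell)}=(-1)^{\ell-1}\alpha^{-1}\sum_ir_i\delta_{t_i}.$$
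The map $G(z)=(g,\dots,g^{(\ell-1)})(1)$ is an invertible linear image of $H(z)$.

Suppose $g$ vanishes on $[t_j,t_{j+1}]$, where $t_{n+1}=1$. If $j\le\ell$, then $r_1=0$. If $j>\ell$, then $z$ is the unique zero of the shooting map for the first $j$ observations. Thus, for almost every $z$, the function $g$ has finitely many zeros in $[t_1,1]$. At such $z$, the Jacobian $G'(z)$ is a block of the linearized transition matrix for the state $(f,\dots,f^{(\ell-1)},g,\dots,g^{(\ell-1)})$.

That transition matrix is a limit of products of the matrices
$$I+\theta E_{j,j+1}\quad\text{and}\quad I+(-1)^{\ell-1}\theta E_{2\ell,1},\qquad\theta\ge0,$$
where the $E_{j,j'}$ are matrix units. Take $k=1$ if $\ell$ is odd and $k=2$ if $\ell$ is even. All $k\times k$ minors of these factors are nonnegative. By the Cauchy–Binet formula, so are those of $G'(z)$.

Put $\tilde G=P\circ H\circ Q$. Expressing the leading minor of $G'$ through $\tilde G'$ and orthonormalizing gives fixed $\ell\times k$ matrices $X,Y$ with orthonormal columns such that
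$$\det(X^T\tilde G'(z)Y)\ge0\quad\text{for almost every }z .$$
Since $k<\ell$, some $R\in SO(\ell)$ has $\det(X^TRY)=-1$.

Choose $F$ so that $F'$ equals each member of a fine finite net of $SO(\ell)$ on some small ball in $K$. It is enough to twist concentric spheres inside disjoint balls. If the net is fine enough and $\varepsilon$ is small, both depending only on $\ell$, then $\|\tilde G-F\|_K<\varepsilon$ contradicts the sign condition. ■

## IV. Limits to the Computation of Convex Splines

### A. Consequences of universality

We use the following form of the disc theorem [8, Chapter 8]. Given finitely many distinct points $z_j$, distinct values $w_j$, and matrices $M_j\in GL^+$, some orientation-preserving diffeomorphism of $\mathbb R^2$ equals $w_j+M_j(z-z_j)$ near each $z_j$.

A common replacement for the residual test in shooting is the natural monotonicity test [4]. It accepts a full step if $|\bar d^k|\le\theta|d^k|$, where $H'(z^k;\bar d^k)=-H(z^k+d^k)$. The cycling described in [2] occurs robustly for convex splines.

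*Corollary 4.1:* Let $\theta\in(0,1)$. For each sufficiently small $\lambda$ and all sufficiently large $n$, there are nonempty open sets of data and starting points on which the full-step Newton iterates alternate forever between two discs. Neither disc contains the solution, and every step passes the natural monotonicity test.

*Proof:* Prescribe $F(0,0)=(-1,0)$ and $F(1,0)=(0,1)$, with $F$ affine near these points and with respective Jacobians
$$\begin{bmatrix}1&0\\0&2/\theta\end{bmatrix},\qquad\begin{bmatrix}0&-2/\theta\\1&0\end{bmatrix}.$$
From a small disc about either point, the Newton step for $F$ lands exactly at the other point, with $|d|\ge\frac34$ and $|\bar d|=\theta/2$.

Apply Theorem 3.1 on a disc containing both small discs in its interior. There $|\gamma H'(z;d)-F'(z)d|\le\varepsilon|d|$, so $d$ and $\bar d$ change by $O(\varepsilon)$. For small $\varepsilon$, the two discs are mapped into each other, the test is passed, and $H$ does not vanish on them. ■

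*Corollary 4.2:* Fix $m\in\mathbb N$ and $\delta\in(0,1)$. Consider a deterministic solver that is not given $n$, $\lambda$ or $y$. It makes at most $m$ queries $z$, each returning $H(z)/|H(0)|$ and $H'(z;\cdot)/|H(0)|$ with error at most $\delta$ (on unit directions). For some convex spline with solution in the unit disc, and some valid answers, its output is farther than $\frac12$ from the solution.

*Proof:* Answer every query with the value $(1,0)$ and the identity matrix. Choose an unqueried $z^*\ne0$ in the open unit disc, farther than $\frac12$ from the output. Prescribe $F(0)=(1,0)$ and $F(z^*)=0$. At the queried points, prescribe $F'=I$ and distinct values within $\delta/2$ of $(1,0)$. Apply Theorem 3.1 on a large disc. For small $\varepsilon$ all answers are valid, and the zero of $H$ is close to $z^*$ by a degree argument. ■

### B. Convergence analysis

The next bound applies to every sequence satisfying
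$$|H(z^k)|\le|H(z^0)|,\qquad|H'(z^k;z^{k+1}-z^k)|\le2|H(z^0)|.\tag{10}$$
This includes Algorithm 1 for all $\beta$ and $\sigma$. It also includes every method whose steps increase neither the residual nor its linearized model, such as monotone trust region and Levenberg–Marquardt methods.

*Theorem 4.1:* There are absolute constants $c,C,\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$ and $n\ge C\lambda^{-1/4}$, then the convex spline has data $y\ne0$ with solution $z^*=0$, and a starting point $z^0\neq0$, such that every sequence obeying (10) satisfies
$$|z^k-z^*|\ge\tfrac12|z^0-z^*|,\qquad|H(z^k)|\ge\frac{c\lambda}n\max_i|y_i|$$
for all $k\le\exp(c\lambda^{-1/4})$.

*Proof:* One zero crossing of the barrier will bend the level sets of $|H|$. A periodic pattern of inactive intervals will then make them exponentially thin. We fix, in this order, a large $a$, a small $\delta$, an upper bound for $h$, a small $r$, and a lower bound for $T$. Constants, including those in $\asymp$, are independent of $h$ and $T$.

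*Step 1: the barrier.* Let $\tau_h$ be a multiple of $h$ nearest to $\tau$, and let $S$ be a node nearest to $a+\tau/4$. Put $S_j=S+j\tau_h$, and let $J$ be the largest integer with $S_J\le T-1$. Thus $J\asymp T$. Set $p(s_1)=p(s_n)=p(T)=0$, and define the other nodal values as follows.

- For $s_i<S$, take $(s_i-a)/\delta$ if $|s_i-a|\le\delta$, and $1$ otherwise.
- For $s_i\ge S$, take $-L$ if $s_i-S_j\in[\delta,2\delta]$ for some $0\le j<J$, and $L$ otherwise.

By (4), $H(0)=0$. On $[S,S_J]$, the function $\chi_0=\mathbf 1\{p>0\}$ is periodic and does not depend on $L>0$. Let $M$ be the transition matrix of (5) with $\chi=\chi_0$ from $S_j$ to $S_{j+1}$.

As $h\to0$, the matrix $M$ tends to $M_0(I+\delta X+O(\delta^2))$. By (9), $M_0$ acts as $e^{2\pi}$ on $U$ and as $e^{-2\pi}$ on $\{v=0\}$. Also $\Pi X|_U$ is the map $v\mapsto-\frac12\omega\operatorname{Re}v$. This map has eigenvalues $0$ and $-1/(2\sqrt2)$, with left eigenvectors $-\operatorname{Im}(\bar\omega v)$ and $\operatorname{Re}v$.

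We apply first-order perturbation theory for a semisimple eigenvalue [9, Section II.2], first for small $\delta$ and then for small $h$. It shows that $M$ has simple real eigenvalues $\nu_1>\nu_2>1$ with
$$\vartheta:=\nu_2/\nu_1\le1-c,\qquad\nu_1\le\nu_2^2/2 .$$
The other two eigenvalues have modulus less than $\frac12$. The left eigenvectors $\pi_1,\pi_2$ are as close as we wish to $-\operatorname{Im}(\bar\omega v)$ and $\operatorname{Re}v$. We take $L=\nu_2^J$.

*Step 2: the interval $[0,S]$.* Let $I_a=[a-2\delta,a+2\delta]$. Call a solution of (5) *admissible* if $\eta(0)=(d,0,0)$ with $d\in\mathbb R^2$, and $\chi=1$ almost everywhere on $[s_1,S]\setminus I_a$. As $\delta,h\to0$, admissible solutions with $|d|=1$ approach free solutions uniformly on $[0,S]$.

For free solutions, $d\mapsto v(a)$ is invertible and
$$q(a)=\operatorname{Re}v(a)+O(e^{-\sqrt2a}|v(a)|),\qquad-\operatorname{Im}\big(\bar\omega v(a+\tau/4)\big)=e^{\pi/2}\operatorname{Re}\big(\bar\omega v(a)\big).$$
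These two linear forms in $d$ are independent when $a$ is large. We may therefore arrange that, for all admissible solutions and all $s\in I_a$,
$$|d|\asymp|\eta(S)|\asymp|\pi_1\eta(S)|+|\pi_2\eta(S)|\asymp|\pi_1\eta(S)|+|q(s)|.\tag{11}$$
We may also arrange that $|\pi_1\eta(S)-\pi_0(d)|\le\frac12\|\pi_0\||d|$ for a fixed nonzero linear form $\pi_0$.

By (9), a unit impulse in $\xi''$ at time $a$ changes the limiting value of $\pi_1\eta(S)$ by $e^{\pi/2}/2>2$. So we may assume that the transition matrices of (5), for admissible $\chi$, satisfy
$$\pi_1\Phi_\chi(S,s)(0,1,0,0)^T\ge1,\qquad s\in I_a.\tag{12}$$

*Step 3: the right endpoint.* Every solution of (5) with $q(0)=q'(0)=0$ satisfies
$$(q\xi'-q'\xi)(T)=\int_0^T\chi q^2ds+h\sum_i\xi(s_i)^2=:E .$$
On $[T-1,T]$, the function $\xi$ differs from its tangent line at $T$ by at most $\sqrt E$. Summing squares over the nodes in this interval gives $|(\xi,\xi')(T)|^2\le CE$. Hence $|(\xi,\xi')(T)|\le C|(q,q')(T)|$. Since $T-S_J$ is bounded, Lemma 3.1 gives
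$$cT^{-1}|\eta(S_J)|\le|\Lambda\eta(T)|\le C|\eta(S_J)|.\tag{13}$$

*Step 4: the periodic part.* For an admissible solution, write $\eta_j=\eta(S_j)$ and
$$\mu=\nu_1^J|\pi_1\eta_0|+L|d| .$$
By (11), $|M^j\eta_0|\le C_1\mu\nu_2^{j-J}$ for $j\le J$, and $|M^J\eta_0|\ge c\mu$. Suppose that
$$\|\chi-\chi_0\|_{L^1[S_i,S_{i+1}]}\le\varepsilon_0\nu_2^{i-J}\qquad\text{for all }i<j.\tag{14}$$
Then $\eta_{i+1}=(M+B_i)\eta_i$ with $\|B_i\|\le C\varepsilon_0\nu_2^{i-J}$. If $|\eta_i|\le2C_1\mu\nu_2^{i-J}$ for $i<j$, then $\nu_1\le\nu_2^2/2$ yields
$$|\eta_j-M^j\eta_0|\le C\varepsilon_0\mu\sum_{i<j}\nu_1^{j-i}\nu_2^{2(i-J)}\le C\varepsilon_0\mu\,\nu_2^{2(j-J)}.$$
Fix $\varepsilon_0$ small. By induction, (14) implies $|\eta_j|\le2C_1\mu\nu_2^{j-J}$. If (14) holds with $j=J$, then also
$$|\eta(S_J)|\asymp\mu.\tag{15}$$

Write $\zeta=(z_1,z_2/T)$. Define $\mu(\zeta)$ by the same formula for the solution of (3) starting at $(\zeta,0,0)$, and let $\mathcal V=\{\zeta:\mu(\zeta)\le rL\}$. For $\zeta\in\mathcal V$ we have $|\zeta|\le r$. If $r$ is small, then $p+q>0$ on $(s_1,S]\setminus I_a$, so this solution is admissible.

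Induction on $j$ now gives $|q|\le Cr\nu_2^j$ on $[S_j,S_{j+1}]$. Indeed, this bound confines $\{|q|\ge|p|\}$ to a set of measure at most $Cr\nu_2^{j-J}$ around the two zeros of $p$ in that interval. With $Cr\le\varepsilon_0/2$, this supplies (14) for the next step. It follows that (15) holds for every difference of two solutions from $\mathcal V$, and for every directional derivative at a point of $\mathcal V$.

*Step 5: the starting point.* By Step 2, $\pi_1\eta(S)$ takes both signs on the circle $|\zeta|=T^{-2}$. Choose $\zeta^0$ on this circle where it vanishes. Then (4), (13) and (15) give
$$|H(z^0)|\le\frac{CL}{hT^2},\qquad|H|\ge\frac{crL}{hT}\quad\text{on }\partial\mathcal V .$$
The level set $\{|H|\le|H(z^0)|\}$ contains $0$ and is connected by Proposition 3.1. For large $T$ it therefore lies in $\mathcal V$, and so do all the iterates.

*Step 6: the length of a step.* Let $d=\zeta^{k+1}-\zeta^k$. Let $\Delta$ be the difference of the two solutions of (3), and let $D$ be the directional derivative at $\zeta^k$ along $d$. By (10), (13) and (15), both have $\mu\le CL$. Hence
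$$|\pi_1\Delta(S)|+|\pi_1D(S)|\le C\vartheta^J.\tag{16}$$

Let $g$ and $\tilde g$ be the functions $p+q$ at $\zeta^k$ and $\zeta^{k+1}$, and let $\chi$ be the coefficient for $D$. Then $\Delta-D$ starts at zero and solves (5) with the term
$$\rho=\tilde g_+-g_+-\chi(\tilde g-g)$$
added to $\xi''$. By convexity $\rho\ge0$. It vanishes on $[0,S]\setminus I_a$, and it equals $|\tilde g|$ where $g\tilde g<0$.

For small $r$, both $g$ and $\tilde g$ have a zero in $[a-\delta/2,a+\delta/2]$, and their slopes there lie in $[1/(2\delta),2/\delta]$. Let $s^*$ be the zero of $g$. Integrating between the two zeros, and using (12) and (16), gives
$$\frac\delta4|\tilde g(s^*)-g(s^*)|^2\le\int_{I_a}\rho\,ds\le\pi_1(\Delta-D)(S)\le C\vartheta^J .$$
Now (11), applied to $\Delta$ at $s^*$, yields $|d|\le C\vartheta^{J/2}$.

For $k\le\vartheta^{-J/4}$ and large $T$, we conclude that
$$|z^k-z^0|\le T|\zeta^k-\zeta^0|\le CT\vartheta^{J/4}\le\tfrac12T^{-2}\le\tfrac12|z^0| .$$
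Moreover $|\zeta^k|\ge\frac12T^{-2}$, so $|H(z^k)|\ge cL/(hT^3)=cLn\lambda$. By (2), $|y_i|\le CL(T^2+h^{-2})\le CLn^2$. Since $\vartheta^{-J/4}\ge e^{cT}$, the theorem follows. ■

*Remark 4.1:* For the usual statistical choice $\lambda\asymp n^{-4/5}$, the bound is $\exp(cn^{1/5})$. For $n$ equal to a large constant times $\lambda^{-1/4}$, it is $\exp(cn)$.

The exponent $\lambda^{-1/4}$ is optimal for the class (10). Lemma 3.1 and Step 3 give $\operatorname{Lip}(H)\operatorname{Lip}(H^{-1})\le e^{CT}$ for all data. With $m=\lceil e^{CT}\rceil$, the points $H^{-1}\big((1-k/m)H(z^0)\big)$ satisfy (10) and reach the solution in $m$ steps.

Finally, the step size assumption of [15] cannot be dropped once small penalties are allowed. The following example uses a specially chosen starting point.

*Example 4.1:* Take the convex spline with $n=3$, $y=(1,-2,1)$ and $\alpha\le1/729$. Let $\beta=\frac12$, let $\sigma\in(0,\frac12)$, and put $w=(3,\frac32)$. Here $H(z)=\sum_if(t_i)(1,t_i)$.

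Near $z=(a,0)$ with $a>1$, the control vanishes on $[0,t_3]$. So $H$ is linear there, $H(a,0)=aw$, and the Newton direction is $-z$. For $0\le a<1$, equation (1) gives
$$f(t_3)\ge f(t_2)=a+\frac{1-a}{162\alpha},$$
and hence $|H(a,0)|\ge\big(1+2(1-a)\big)|w|$.

Let $a_k=\prod_{j>k}(1-4^{-j})^{-1}$, so that $1-1/a_k\le\frac43\,4^{-k-1}$. From $(a_k,0)$, the step size $4^{-k-1}$ passes the line search test and leads to $(a_{k+1},0)$. Every larger trial step leads to a point $(a,0)$ with $1-a\ge(a_k-1)/2$. The residual there is at least $a_k|w|$, so that step is rejected. Started at $(a_0,0)$, Algorithm 1 therefore converges to $(1,0)$, where $H=w\ne0$.
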